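# Three letters suffice for Turing universality of 2-tag systems, and two letters for every larger deletion number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cocke and Minsky proved that tag systems with deletion number 2 are Turing universal, and Siegelmann and Margenstern based their nine-neuron universal network on this fact. On two letters such systems have a decidable halting problem (Post, De Mol), whereas Neary obtained universality on two letters with a large deletion number. Here we close the gap. We construct universal tag systems with deletion number 2 on three letters, and with every deletion number $p\ge3$ on two letters. They halt in Post's sense, by running out of letters, and they simulate Turing machines with polynomial slow-down. With the known decidability results, this locates the frontier of universality for every alphabet size and every deletion number, when the length of the productions is unrestricted.

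*Keywords:* Tag systems; Turing machine; Universal computation; Decidability frontier

## 1. Introduction

Many of the smallest universal devices are interpreters of tag systems. This is true of the Turing machines of Rogozhin (1996) and of the neural network of Siegelmann and Margenstern (1999), which keeps the list of productions in one weight. These constructions accept a tag system with any number of letters. We ask how small the tag system itself can be.

A $p$-tag system assigns to each letter of a finite alphabet a word, its *production*. If the current word has at least $p$ letters, the system reads the first one, appends its production, and deletes the first $p$ letters. Otherwise it halts. We use no halting letter. Since Post (1943, 1965), these systems have been classified by the deletion number $p$ and the number $\mu$ of letters.

The halting problem is trivially decidable for $\mu=1$. It is decidable for $p=1$ (Wang, 1963). Post announced its decidability for $p=\mu=2$, and De Mol (2010) published a proof. On the other side, Minsky (1961) proved universality for $p=6$, and Cocke and Minsky (1964) for $p=2$. The universal 2-tag systems discussed by De Mol (2009) have hundreds of letters. Neary (2015) reached $\mu=2$, with a large deletion number that depends on the simulated program.

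The two classes next to the decidable ones remained open. The class $p=3$, $\mu=2$ contains Post's system $0\to00$, $1\to1101$. The class $p=2$, $\mu=3$ contains a system that encodes the Collatz problem (De Mol, 2008). We prove that both classes are universal.

**Theorem 1.** *Let $p\ge2$ and let $\mathcal M$ be a deterministic one-tape Turing machine. One can construct a $p$-tag system, on three letters if $p=2$ and on two letters if $p\ge3$, and a polynomial-time encoding $x\mapsto w(x)$, such that the system halts on $w(x)$ if and only if $\mathcal M$ halts on $x$. If $\mathcal M$ halts after $t$ steps, the system halts after $O(T^3\log T)$ steps, where $T=t+|x|+2$. All its productions but one have length one.*

Apply the theorem to a universal machine, and add unused letters if necessary. Together with the results of Wang and De Mol, this gives the whole frontier.

**Corollary 2.** *If $p=1$, or $\mu=1$, or $p=\mu=2$, every $p$-tag system on $\mu$ letters has a decidable halting problem. For every other pair $(p,\mu)$, there is such a system whose halting problem is complete for the recursively enumerable sets.*

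The remaining production is extremely long. The theorem therefore does not settle Post's particular system or the Collatz problem.

Section 2 translates our tag systems into arithmetic on integer registers. Section 3 constructs the long production and proves Theorem 1.

## 2. Tag systems

We use the following rules:

$$
\begin{array}{lll}
p\ge3: & \mathtt a\to\mathtt a,\quad \mathtt b\to U, & U\in\{\mathtt a,\mathtt b\}^*;\\[2pt]
p=2: & \mathtt a\to\mathtt a,\quad \mathtt b\to U,\quad \mathtt c\to\mathtt b, & U\in\{\mathtt a,\mathtt c\}^*.
\end{array}
\tag{1}
$$

The first form, and the idea of writing different behaviours in the residue classes of positions of $U$, are due to Neary (2015). He has many residue classes at his disposal, and we may have only three. We will therefore store information in the successive digits of a position. On these digits the rule $\mathtt a\to\mathtt a$ acts like the adding machine of the theory of self-similar groups (Nekrashevych, 2005).

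Put $B=p$ if $p\ge3$, and $B=4$ if $p=2$. The word $U$ is specified by integer *offsets* $1\le o_0<\dots<o_{N-1}$ and an integer $\Lambda\ge Bo_{N-1}$ divisible by $p-1$. It has length $\Lambda+1$, and its positions are numbered from 0. The positions

$$
0\qquad\text{and}\qquad Bo_i-d\quad(0\le i<N,\ 1\le d\le B-2)
\tag{2}
$$

are *marked*. They carry $\mathtt b$ if $p\ge3$ and $\mathtt c$ if $p=2$. All other positions carry $\mathtt a$. We write $\gamma=p\Lambda/(p-1)$.

### 2.1. Tokens

Start from a word $w\in\{\mathtt a,\mathtt b\}^*$ whose length is divisible by $p-1$. The *transcript* is $w$ followed by all the appended productions, with positions numbered from 0. The letters read are those whose position is divisible by $p$. For now we disregard the halting rule, and continue as long as the next such position has been written. The true computation is an initial part of this one.

A *token* is a letter $\mathtt b$ whose position is divisible by $p$. The tokens of $w$ form generation 0. For $p\ge3$, the *children* of a token are the tokens in its production. For $p=2$, they are the tokens produced by the letters $\mathtt c$ of its production. The children of generation $r$ form generation $r+1$. Generations are read one after another, and children keep the order of their parents. For $p=2$, the intermediate letters $\mathtt c$ are read after all of generation $r$ and before all of generation $r+1$.

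Let $G_r$ be $|w|$ plus $\Lambda$ times the number of tokens in the generations before $r$. Consider a token of generation $r$ at position $py$. Suppose that its generation has $n$ tokens, of which $i$ are on its left. Its *register* $z$ and its *value* $u$ are the integers

$$
z=y-\frac{G_r}{p-1},\qquad u=z+\Lambda i-\gamma n .
\tag{3}
$$

**Lemma 1.** *A token of value $u$ behaves as follows.*

- *If $u\equiv0\pmod B$, it* waits*: it has one child, with register $u/B$.*
- *If $u\equiv-1\pmod B$, it* dies*: it has no child.*
- *Otherwise it* fires*: it has $N$ children, with registers $\lfloor u/B\rfloor+o_0,\dots,\lfloor u/B\rfloor+o_{N-1}$.*

*Proof.* The production of the letter at position $py$ starts at position $|w|+y+\Lambda k$, where $k$ is the number of tokens read before that letter. For our token this position is $e=G_r+y+\Lambda i$. Since $G_{r+1}=G_r+\Lambda n$, we have $u=e-pG_{r+1}/(p-1)$.

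Let $s$ be a marked position of $U$. If $p\ge3$, the letter at $e+s$ is a token exactly when $B$ divides $u+s$. Its register is then
$$(e+s)/p-G_{r+1}/(p-1)=(u+s)/B.$$

If $p=2$, the letter at $e+s$ is read exactly when $u+s$ is even. It then produces a letter $\mathtt b$ at position
$$G_{r+1}+(e+s)/2=2G_{r+1}+(u+s)/2.$$
This is a token exactly when 4 divides $u+s$, and its register is then $(u+s)/4$.

In both cases the lemma follows from (2). ∎

### 2.2. Plans

The value of a token depends on how many other tokens are alive. To control this interaction, we will guess the behaviour of all tokens for $L\ge3$ generations and then check the guess. Put

$$\beta=B^L,\qquad R_t=1+B+\dots+B^t .$$

Our construction will satisfy

$$
\Lambda\equiv1\pmod\beta,\qquad o_i+iR_2\equiv-B^2\pmod{B^3}\quad(0\le i<N),
\tag{4}
$$

and we assume (4) in this subsection.

Call some generation time 0. A *plan* for one of its tokens is one of the three behaviours in the table below, where $0\le t<L$, and $s<t\le s+3$ in the last row. The *weight* of a plan is $\sum_{r<L}B^rc_r$, where $c_r$ is the number of tokens that the plan has at time $r$. The last column says when the plan *agrees with* an integer $Y$; there $d$ and $Z$ are integers.

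| Plan | Behaviour | Weight | Agrees with $Y$ if |
|---|---|---|---|
| $\mathrm{Die}(t)$ | Wait, then die at time $t$ | $R_t$ | $Y\equiv-B^t \pmod{B^{t+1}}$ |
| $\mathrm{Fire}$ | Wait, then fire at time $L-1$ | $R_{L-1}$ | $Y=B^{L-1}+\beta Z$ |
| $\mathrm{Burst}(s,t)$ | Wait, then fire at time $s$; all children wait, then die at time $t$ | $R_s+N(R_t-R_s)$ | $Y=B^s(d+BZ)$, $1\le d\le B-2$, and $Z-B^2\equiv-B^{t-s-1}\pmod{B^{t-s}}$ |

We call $t$ the *end* of $\mathrm{Die}(t)$ and of $\mathrm{Burst}(s,t)$. For these plans, agreement depends only on $Y$ modulo $B^{t+1}$.

Suppose that every token at time 0 has been given a plan. The *stream* of a token with register $z$ is

$$
Y=z+\Lambda\cdot(\text{sum of the weights on its left})-\gamma\cdot(\text{sum of all the weights}).
\tag{5}
$$

**Lemma 2.** *If every plan agrees with the stream of its token, then all tokens follow their plans. A token with plan* Fire *and stream $B^{L-1}+\beta Z$ leaves children with registers $Z+o_0,\dots,Z+o_{N-1}$.*

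*Proof.* Fix a token at time 0. Let $n_k$ be the planned number of tokens at time $k$, and let $i_k$ of them descend from tokens on its left. Then
$$Y=z+\sum_{k<L}B^k(\Lambda i_k-\gamma n_k).$$

Assume inductively that the plans have been followed before time $r$. If our token has only waited so far, Lemma 1 and (3) show that its value $u$ at time $r$ satisfies
$$B^ru=z+\sum_{k\le r}B^k(\Lambda i_k-\gamma n_k).$$
Thus $B^ru\equiv Y\pmod{B^{r+1}}$, with equality when $r=L-1$. So $u\bmod B$ is the base-$B$ digit of rank $r$ of $Y$. By agreement, the token acts as planned, and the assertion about Fire follows.

Suppose instead that it has plan $\mathrm{Burst}(s,t)$, with $s<r\le t$ and $Y=B^s(d+BZ)$. Its child number $i$ received the offset $o_i$ and has had $i$ siblings on its left ever since. The same computation shows that the value of this child at time $r$, modulo $B$, is the digit of rank $r-s-1\le2$ of $Z+o_i+\Lambda iR_2$. By (4), this number is congruent to $Z-B^2$ modulo $B^3$. Hence every child waits if $r<t$ and dies if $r=t$. ∎

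A small discrepancy in a stream is fatal, whatever its sign. For $0<|d|<B$ define

$$
\Pi(s,d)=
\begin{cases}
\mathrm{Die}(s) & \text{if } d=-1 \text{ or } d=B-1,\\
\mathrm{Burst}(s,s+1) & \text{if } d<-1,\\
\mathrm{Burst}(s,s+3) & \text{if } 0<d<B-1.
\end{cases}
\tag{6}
$$

*The plan $\Pi(s,d)$ agrees with $dB^s$.* Indeed, the first case is immediate, and in the other two we have $Z=-1$ and $Z=0$ respectively.

## 3. Turing machine simulation with two or three letters

We first simulate $\mathcal M$ by an array of finite-state cells. Each cell is then represented by a *family*, the $N$ children of one firing. One round of the array takes a *cycle* of $L$ generations.

There is only one long production, so a family contains candidates for every possible transition. The wrong candidates die by (6), and the right ones fire at the end of the cycle. Cells communicate through the total weights of their families, which have to be adjusted exactly.

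### 3.1. Counting arrays

A *counting array* has finitely many states, some of which are *halting*. Every other state $q$ is a *counter*, a *caller* or *silent*. For each $\sigma\in\{0,\dots,B\}$ it has a nonempty word of states $\delta(q,\sigma)$.

A configuration is a word of states, whose letters are the *cells*. In a *round*, each cell makes an observation $\sigma$ and is replaced by $\delta(q,\sigma)$. A round is defined only if there is no halting cell and one of the following holds.

- There is no caller, and the number of counters is divisible by $B$. Each cell then observes the number of counters strictly on its left, modulo $B$.
- There is exactly one caller and no counter. The cells strictly on its right then observe 1, and all the others observe $p$.

The proof of the next lemma uses repeated division, as do Cocke and Minsky (1964) and Woods and Neary (2006).

**Lemma 3.** *There is a counting array, and for each input $x$ a polynomial-time computable configuration with at least two cells, with the following properties. If $\mathcal M$ does not halt on $x$, all rounds are defined forever. If it halts, all cells are halting after $O(T^2\log T)$ rounds, and there are never more than $O(T)$ cells.*

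*Proof.* First replace $\mathcal M$ by a machine with a circular tape of length $B^\lambda$, where $\lambda\ge1$. This machine has a *void* symbol, and an instruction *expand* which inserts $B-1$ voids after every cell. It keeps the used part of the tape of $\mathcal M$ between end markers and skips the voids. When $\mathcal M$ needs a new cell, it shifts symbols to bring a void into place. It expands only if there is no void. The tape thus has $O(T)$ cells, and a step of $\mathcal M$ costs $O(T)$ steps.

The array has one cell for each tape position $0,\dots,B^\lambda-1$. A cell stores its symbol and a few flags. All cells also store the state of the machine and the stage of the protocol below. One cell is flagged as the head, and cell $B^{\lambda-1}$ is flagged as the marker.

A single cell can send a bit to all cells: every observation is nonzero if it calls, and zero if all cells are silent. So the head can announce the scanned symbol in a bounded number of rounds. All cells then know the instruction, and the head writes.

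To move the head from $j$ to $j\pm1$, do the following for $i=0,1,\dots$

1. The cells whose position is $-1$ modulo $B^i$ act as counters; for $i=0$ these are all the cells. Their number $B^{\lambda-i}$ is divisible by $B$ as long as $i<\lambda$. Every cell observes the digit of rank $i$ of its own position. The counters that observe $B-1$ will be the counters for $i+1$.
2. The head, keeping a carry, computes the digit of rank $i$ of $j\pm1$ modulo $B^\lambda$ and announces it. Each cell records whether all its digits so far have matched.
3. The marker announces whether its digit was nonzero. This first happens for $i=\lambda-1$. The loop then stops, and the unique matching cell becomes the head.

To expand, each cell is replaced by $B$ cells, of which the first inherits the symbol and the flags. The marker is then at position $B^\lambda$, as required. When the machine halts, all cells enter a halting state together. Each instruction takes $O(\lambda)$ rounds. ∎

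We normalize the array. Let each new cell also record the observation $\sigma$ that produced it and its rank $h$ in $\delta(q,\sigma)$, counted from 0. Number the resulting states $1,\dots,Q$ in order of nondecreasing recorded rank. If $q'$ is the letter of rank $h$ of $\delta(q,\sigma)$, then:

- the pair $(q,q')$ determines $\sigma$ and $h$;
- for fixed $q$ and $\sigma$, the number $q'$ increases with $h$.

### 3.2. Encodings

Define the constants

$$
\theta=4Q+4,\quad \tau=\theta+2,\quad K=\tau+5,\quad E=B^{K+1},\quad R=R_K,\quad \alpha=E-R_3 .
$$

A *case* is a pair $(q,\sigma)$ with $0\le\sigma\le B$. We require $\sigma<B$ if $q$ is a counter, and $\sigma=0$ if $q$ is halting. The *emission* of a case is

$$
m(q,\sigma)=
\begin{cases}
0 & \text{if $q$ is silent or halting},\\
(1-p)B^\tau & \text{if $q$ is a caller},\\
B^\tau & \text{if $q$ is a counter and } \sigma<B-1,\\
(1-B)B^\tau & \text{if $q$ is a counter and } \sigma=B-1.
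\end{cases}
$$

Suppose that in some round cell $j$ observes $\sigma_j$ and has emission $m_j$. Then

$$
\Lambda\sum_{l<j}m_l-\gamma\sum_l m_l=\Lambda\sigma_jB^\tau .
\tag{7}
$$

Indeed, if there is no caller, the first sum telescopes to $\sigma_jB^\tau$ and the second is zero. If there is a caller, the second term is $p\Lambda B^\tau$. The first term is then $(1-p)\Lambda B^\tau$ to the right of the caller, and zero elsewhere.

The *code* of the state $q$ is

$$
y_q=B^2-1+B^{4q}+Dq,
\tag{8}
$$

where $D$ is a positive multiple of $\beta$, to be chosen below. The configuration $q_0\dots q_{n-1}$ is encoded by a generation of $n$ consecutive families. Member $i$ of family $j$ has register

$$
z_{j,i}=\Lambda+y_{q_j}+o_i+\alpha(\Lambda j-\gamma n).
\tag{9}
$$

### 3.3. The long production

We choose in turn the layout of a family, the plans of its members in every case, the offsets, and $\Lambda$. No choice depends on a later one.

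#### 3.3.1. Layout

A family consists of consecutive *groups* of $M$ members each, followed by one *last member*. The members of a group have *ranks* $0,\dots,M-1$. Each group has a *home case*.

- First come the *selectors*. There is one for each non-halting case $(q,\sigma)$ and each letter $q'$ of $\delta(q,\sigma)$, and its home case is $(q,\sigma)$. The selectors are ordered by increasing $q'$, and for equal $q'$ by decreasing $q$.
- Then come the *emitters*, in any order. There is one for each counter or caller $q$, and its home case is $(q,0)$.

By the normalization, the order of the selectors has no ties. The selectors of a given case occur in the order of the letters of $\delta(q,\sigma)$.

Let $g$ be the number of groups. Put

$$M=3B^\nu,\qquad N=gM+1,\qquad L=3\nu,$$

with $\nu$ so large that

$$
\nu>K,\qquad B^\nu\ge B(\alpha+L),\qquad \beta\ge4N^2E .
\tag{10}
$$

Then $M\equiv0$ and $N\equiv1$ modulo $E$. In particular, a plan with end $t$ has weight congruent to $R_t$ modulo $E$.

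In each selector with home case $(q,\sigma)$ we distinguish one member, the *heir*. Its rank $v$ is chosen so that

$$
B^\nu\le v<2B^\nu,\qquad vR\equiv-1-\sigma B^\tau\pmod E .
\tag{11}
$$

This is possible because $R$ is invertible modulo $E$. The selector has at least $B^\nu$ members on each side of its heir.

#### 3.3.2. Plans

Fix a case $\chi=(q_1,\sigma_1)$. We give every member a plan for $\chi$.

**(a) The last member** has plan $\mathrm{Die}(3)$.

**(b) Foreign groups.** A group with home case $(q,\sigma)$ is *foreign* if $q\ne q_1$, or if it is a selector and $\sigma\ne\sigma_1$. Put

$$\Delta=B^{4q_1}-B^{4q}+(\sigma_1-\sigma)B^\tau .$$

There are $s$ and $d$, with $0<|d|<B$, such that $\Delta\equiv dB^s\pmod{B^{s+4}}$. If $q\ne q_1$, take $s=4\min(q,q_1)$ and $d=\pm1$; then $s+3<\theta$. If $q=q_1$, then $0<|\sigma_1-\sigma|\le B$, and $s$ is $\tau$ or $\tau+1$; then $s+3<K$.

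All members of the group have plan $\Pi(s,d)$. The weight of the group is a multiple of $M$, hence of $E$.

**(c) The emitter of $q_1$**, if there is one. Its first $f$ members have plan $\mathrm{Die}(\theta+1)$, where $0\le f<E$. The others have plan $\mathrm{Die}(\theta)$, with one exception described below.

If $q_1$ is a caller, take $f\equiv(1-p)B\pmod E$. The weight of the group is congruent to $fB^{\theta+1}\equiv m(\chi)$ modulo $E$.

If $q_1$ is a counter, take $f\equiv-1-B^2\pmod E$. The exception is then the member of rank $M-1$, called the *probe*. Its plan is $\mathrm{Die}(\tau+1)$ if $\sigma_1=0$, and $\Pi(\tau,\sigma_1-B)$ otherwise. This plan ends at $\tau+\varepsilon$, where $\varepsilon=0$ if $\sigma_1=B-1$ and $\varepsilon=1$ otherwise. Modulo $E$, the weight of the group is

$$
fB^{\theta+1}+R_{\tau+\varepsilon}-R_\theta\equiv B^\tau-B^{\tau+1}+\varepsilon B^{\tau+1}=m(\chi).
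$$

**(d) The selectors with home case $\chi$.** The heirs have plan Fire. Every other member has a plan $\mathrm{Die}(t)$ with $K\le t<L$, to be chosen in Lemma 4. All these weights are congruent to $R$ modulo $E$. So the weight of each such group is a multiple of $E$.

Let $\ell_i(\chi)$ be the total weight of members $0,\dots,i-1$ of the family, and let $A(\chi)$ be the weight of the whole family. We have just proved:

> $(*)$ Every group has weight $0$ modulo $E$, except the emitter of $q_1$, which has weight $m(\chi)$ modulo $E$. Hence every group has weight $0$ modulo $B^\tau$, and $A(\chi)\equiv m(\chi)-\alpha\pmod E$.

Congruences are not enough, because the higher digits of the weights will be read later. We now fix them exactly.

**Lemma 4.** *Let $\chi=(q,\sigma)$ be a non-halting case, and let $k=|\delta(q,\sigma)|$. The times in* (d) *can be chosen so that*

$$
A(\chi)=\alpha(\beta k-1)+m(\chi),
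\tag{12}
$$

*and so that, if member $i$ is the heir for the letter of rank $h$ of $\delta(q,\sigma)$, then*

$$
\ell_i(\chi)=\beta(1+\alpha h)-1-\sigma B^\tau .
\tag{13}
$$

*Proof.* Begin with all these times equal to $K$. By $(*)$ and (11), equations (12) and (13) hold modulo $E$.

Cut the family just before each of the $k$ heirs of $\chi$. The equations prescribe the weights of the resulting $k+1$ segments:

- $\beta-1-\sigma B^\tau$ for the first;
- $\alpha\beta$ for each intermediate one;
- $(\alpha-1)\beta-\alpha+m(\chi)+1+\sigma B^\tau$ for the last.

By (10), each of these numbers lies between $3\beta/4$ and $\alpha\beta$.

At present a segment contains at most one plan Fire, of weight less than $\beta/2$. Every other plan has weight less than $NE$. So the segment weighs at most $\beta/2+N^2E\le3\beta/4$. Its deficit is therefore a multiple of $E$ between $0$ and $\alpha\beta$.

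Each segment contains at least $B^\nu$ members whose time may be chosen. Postponing a death from $K$ to $K+1+j$ adds $ER_j$ to the weight, for $0\le j\le L-K-2$. Fill the deficit greedily, using one member for each increment. The largest increment is at least $\beta/B$, so it is used at most $\alpha B$ times. Every other increment is used at most $B$ times, since $R_{j+1}=BR_j+1$. Nothing remains at the end, since $R_0=1$. This uses at most $B(\alpha+L)\le B^\nu$ members. ∎

These choices concern only the plans for $\chi$, so they can be made independently for all cases.

#### 3.3.3. Offsets

Let member $i$ belong to a group with home case $\chi=(q,\sigma)$. If it is not an heir, its plan for $\chi$ is some $\mathrm{Die}(t)$, and we require

$$
o_i\equiv-B^t-1-y_q-\sigma B^\tau-\ell_i(\chi)\pmod\beta .
\tag{14}
$$

If it is the heir for the letter $q'$, we set

$$
o_i=B^{L-1}+\beta y_{q'}-y_q .
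\tag{15}
$$

By (13), an heir satisfies (14) with $B^{L-1}$ in place of $-B^t$. For the last member we require $o_{N-1}\equiv-B^3-B^2\pmod{B^4}$.

These requirements are compatible with $1\le o_0<\dots<o_{N-1}$. The prescribed residues do not depend on $D$. The offset (15) is $D(\beta q'-q)$ plus a number independent of $D$. Since $\beta>Q$, the integers $\beta q'-q$ are positive and strictly increasing along the selectors. For a large enough multiple $D$ of $\beta$, there is thus room for all the other offsets before, between and after those of the heirs. Fix such a $D$ and such offsets.

Finally, choose $\Lambda\ge\max(Bo_{N-1},y_Q)$, divisible by $p-1$ and congruent to 1 modulo $\beta$. This is possible because $p-1$ and $\beta$ are coprime. The word $U$ is now defined.

For any case $\chi=(q_1,\sigma_1)$, put

$$
J_i(\chi)=1+y_{q_1}+\sigma_1B^\tau+o_i+\ell_i(\chi).
$$

**Lemma 5.** *Condition* (4) *holds. In every case $\chi$, the plan of member $i$ agrees with $J_i(\chi)$, provided that this plan is not* Fire.

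*Proof.* Let member $i$ have rank $v$ in a group with home case $(q,\sigma)$. Put $\kappa=K$ for a selector and $\kappa=\theta$ for an emitter. In the home case, no member of this group dies or fires before time $\kappa$. So its $v$ predecessors in the group have weight $R$ modulo $B^\kappa$. By $(*)$ and (14),

$$
o_i\equiv-1-y_q-\sigma B^\tau-vR\pmod{B^\kappa}.
\tag{16}
$$

Modulo $B^3$ we have $1+y_q\equiv B^2$, $v\equiv i$ and $R\equiv R_2$. This gives (4) for the members of groups. It holds for the last member because $B^3$ divides $N-1$.

Now fix $\chi=(q_1,\sigma_1)$ and consider the four kinds of plan.

(a) By $(*)$ and (8), $J_{N-1}(\chi)\equiv B^2+o_{N-1}\equiv-B^3\pmod{B^4}$.

(b) Suppose that the common plan $\Pi(s,d)$ of a foreign group has end $t$ and weight $W$. Then $t<\kappa$, and $W\equiv R\pmod{B^{t+1}}$. The groups on its left have total weight $0$ modulo $B^\kappa$, by $(*)$ and because no emitter precedes a selector. Hence (16) gives
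$$J_i(\chi)\equiv\Delta+v(W-R)\equiv dB^s\pmod{B^{t+1}}.$$
The plan agrees with this number by (6).

(c) Take a member of the emitter of $q_1$, with plan $\mathrm{Die}(t)$ in its home case. The plans of its predecessors in the group do not depend on $\sigma_1$. By $(*)$, neither does $\ell_i(\chi)$ modulo $E$. So (14) gives
$$J_i(\chi)\equiv-B^t+\sigma_1B^\tau\pmod E.$$
If the member is not the probe, then $t<\tau$ and the second term does not affect agreement. For the probe, $t=\tau+1$ and $J_i(\chi)\equiv(\sigma_1-B)B^\tau$. Its plan was chosen to agree with this number.

(d) The group is in its home case, and agreement is (14). ∎

### 3.4. The initial word

Let $q_0\dots q_{n-1}$ be the initial configuration of Lemma 3. We need a word whose generation 0 has the registers (9).

Since $0\le\Lambda+y_q+o_i<3\Lambda\le\alpha\Lambda$, these registers increase strictly from left to right. Let $z_{\min}$ and $z_{\max}$ be the first and the last. Using $\gamma-\Lambda=\gamma/p$, we get

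$$
pz_{\max}<p\alpha(\Lambda-\gamma)n=-\alpha\gamma n\le z_{\min}.
$$

In particular $H=-z_{\min}$ is positive, and $0\le p(z_{j,i}+H)<(p-1)H$ for all $j$ and $i$.

Let $w(x)$ be the word of length $(p-1)H$ with $\mathtt b$ at the positions $p(z_{j,i}+H)$ and $\mathtt a$ elsewhere. By (3), its tokens have the required registers. It has length $O(n)$ and is computable in polynomial time.

### 3.5. Computational cycles

Suppose that some generation encodes a configuration $q_0\dots q_{n-1}$ whose round is defined. Let cell $j$ observe $\sigma_j$, and put

$$
\chi_j=(q_j,\sigma_j),\qquad k_j=|\delta(q_j,\sigma_j)|,\qquad j'=\sum_{l<j}k_l,\qquad n'=\sum_lk_l .
$$

Give family $j$ the plans for $\chi_j$. By (5), the stream of its member $i$ is

$$
Y=z_{j,i}+\Lambda\ell_i(\chi_j)+\Lambda\sum_{l<j}A(\chi_l)-\gamma\sum_lA(\chi_l).
$$

Substituting (9) and (12), and using (7), we obtain

$$
Y=y_{q_j}+o_i+\Lambda\bigl(1+\ell_i(\chi_j)+\sigma_jB^\tau\bigr)+\alpha\beta(\Lambda j'-\gamma n').
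\tag{17}
$$

As $\Lambda\equiv1\pmod\beta$, we have $Y\equiv J_i(\chi_j)\pmod\beta$. By Lemma 5, all plans other than Fire agree with their streams.

Consider the heir for the letter $q'$ of rank $h$ of $\delta(q_j,\sigma_j)$. Equations (13), (15) and (17) give

$$
Y=B^{L-1}+\beta\Bigl(\Lambda+y_{q'}+\alpha\bigl(\Lambda(j'+h)-\gamma n'\bigr)\Bigr).
$$

So the plans Fire also agree, and Lemma 2 applies. After $L$ generations only the children of these heirs remain. They come in the right order, and their registers are exactly (9) for the new configuration. Thus each cycle simulates one round.

#### 3.5.1. The machine does not halt

All rounds are then defined, and no cell is ever erased. Hence two different families of $w(x)$ have infinite lines of descendants. For $p=2$ we include the intermediate letters $\mathtt c$ in these lines.

At any moment, the first unread letter of each line has already been written. The current word therefore contains two different positions divisible by $p$, and has more than $p$ letters. The tag system never halts.

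#### 3.5.2. The machine halts

Some generation then encodes a configuration of halting states. Give family $j$ the plans for $(q_j,0)$. All groups are foreign, so all plans end before time $K$.

By $(*)$, every family has weight $-\alpha$ modulo $E$. Equations (5) and (9) then give $Y\equiv J_i(q_j,0)\pmod E$ for member $i$ of family $j$. By Lemmas 5 and 2, all tokens die out. The transcript thus contains only finitely many tokens.

A step that reads a token lengthens the current word by at most $\Lambda$, and every other step shortens it. So the system halts, and its number of steps is at most $|w(x)|$ plus $\Lambda+1$ times the number of tokens. A cycle with $n$ cells contains at most $LN^2n$ tokens. By Lemma 3, the number of steps is $O(T^3\log T)$. This proves Theorem 1. *Q.E.D.*

We end with an illustration of the counting mechanism for $p=B=3$. The table shows the probe of a counter under each observation.

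| Observation | Stream of the probe, mod $E$ | Plan | Weight of the emitter, mod $E$ | Next cell observes |
|---|---|---|---|---|
| 0 | $-3\cdot3^\tau$ | $\mathrm{Die}(\tau+1)$ | $3^\tau$ | 1 |
| 1 | $-2\cdot3^\tau$ | $\mathrm{Burst}(\tau,\tau+1)$ | $3^\tau$ | 2 |
| 2 | $-3^\tau$ | $\mathrm{Die}(\tau)$ | $-2\cdot3^\tau$ | 0 |

In the last row the probe dies one generation earlier than in the others. This cancels the carry that would otherwise enter the next digit of every stream on its right.

The construction needs three different digits, for waiting, firing and dying. Two letters with $p=2$ offer only two, and the rule $\mathtt c\to\mathtt b$ raises this number to four.
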